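\documentclass[aip,graphicx]{revtex4-1}
\usepackage{amsmath,amssymb,float}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rx}{\rho_{\mathrm{x}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Fr}{_{\mathrm{F}}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\tO}{\widetilde{O}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\floatstyle{ruled}
\newfloat{algorithm}{H}{loa}
\floatname{algorithm}{Algorithm}

\begin{document}

\title{Overrelaxed Hybrid Monte Carlo for Convex Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The acceptance test of hybrid Monte Carlo removes discretization bias, but in dimension $N$ it typically restricts the leapfrog step size to order $N^{-1/4}$. Studied here are methods that omit the test and replace the kick of the leapfrog step by a random overrelaxation. The potential is assumed convex with bounded Hessian and condition number $\kappa$. It is shown that such a method explores the target ballistically if the overrelaxation satisfies one inequality for linear functions. Three cost bounds follow. Each assumes a warm start and exact arithmetic, and each omits logarithmic factors, which contain the entire dependence on the accuracy. For sums of convex functions of linear forms, such as logistic regression posteriors, $\kappa^{1/2}$ passes through the data suffice, with $\kappa$ computed from termwise curvature bounds. With no structural assumption, $N\kappa^{2/3}$ evaluations of the potential or of single partial derivatives suffice. If the Hessian is Lipschitz in the Frobenius norm, the number of energy and force evaluations grows with the dimension only as $N^{1/6}$.
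\end{abstract}

\maketitle

\section{Summary}

In molecular simulation and Bayesian statistics, one needs samples from a density
\[\rx(x)\propto\exp(-V(x)),\qquad x\in\mathbb{R}^N,\]
with $N$ large. Hybrid Monte Carlo (HMC)\cite{DKPR87} has two attractions for this task. Inertia carries it across a wide basin ballistically instead of diffusively, and an acceptance test makes it exact. The test is expensive, however. It pools the integration errors of all $N$ coordinates, which limits the leapfrog step size to order $N^{-1/4}$,\cite{BPRS13} and each rejection reverses the momentum.

Fang, Sanz-Serna, and Skeel\cite{FSS14} pose the challenge of making unbiased methods as efficient as those that accept every move. They also show that stationarity rests on reversibility and does not need preservation of volume. The present article takes up their challenge for convex potentials. A leapfrog step is written as a product of two reflections, one of which already preserves the Gibbs density. The other is replaced by a reversible random move that also preserves it, so no test is needed.

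It is assumed throughout that $V$ is twice continuously differentiable and that
\begin{equation}\label{eq:ass}
0\preceq\nabla^2V\preceq LI,\qquad
\Var_{\rx}(g)\le m^{-1}\E_{\rx}|\nabla g|^2\quad\mbox{for all smooth }g.
\end{equation}
The second condition holds, for example, if $\nabla^2V\succeq mI$. Put $\kappa=L/m$. A {\em warm start} is a random point whose density is at most $M\rx$. Arithmetic is exact, and the constants in the hypotheses are known to the algorithm.

\begin{theorem}\label{thm:cost}
Assume Eq.~(\ref{eq:ass}), and let $0<\varepsilon<1$. From a warm start, a random point whose law is within $\varepsilon$ of $\rx$ in total variation can be generated at the following cost.
\begin{enumerate}
\item[(i)] Suppose $V(x)=\sum_jg_j(a_j\T x)$, with $g_j\in C^2$, $0\le g_j''\le1$, and $\sum_ja_ja_j\T\preceq LI$. Let $Z$ be the total number of nonzero entries of the vectors $a_j$. The cost is
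\[\tO(Z\kappa^{1/2})\]
operations, an evaluation of $g_j$ or $g_j'$ counting as one.
\item[(ii)] With no further assumption, the cost is
\[\tO(N\kappa^{2/3})\]
evaluations of $V$ or of a single partial derivative of $V$.
\item[(iii)] Suppose $V\in C^3$ and $\|\nabla^2V(x)-\nabla^2V(x')\|\Fr\le L_3|x-x'|$, in the Frobenius norm. With $\kappa_3=L_3/m^{3/2}$, the cost is
\[\tO\bigl(\kappa^{1/2}+\kappa_3^{1/2}+\kappa_3^{1/3}N^{1/6}\bigr)\]
evaluations of $V$ and $\nabla V$.
\end{enumerate}
Here $\tO$ omits a universal constant and a fixed power of $\ell=\log(3N\kappa M/\varepsilon)$. The argument of this logarithm is multiplied by $Z$ in~(i) and by $1+\kappa_3$ in~(iii).
\end{theorem}

Case~(i) includes logistic regression, with dense or sparse data, and lattice models whose bond energies are convex with bounded curvature. One force evaluation costs order $Z$ there. Hence a sample costs $\tO(\kappa^{1/2})$ force evaluations, with no power of $N$.

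All three bounds come from one criterion, Theorem~\ref{thm:gap}. It gives a spectral gap on all observables for any reversible overrelaxation that acts suitably on linear functions. Its proof rests on an exact identity, Eq.~(\ref{eq:id}), and uses no estimate of integration error.

\subsection{Discussion}

Under the Frobenius condition of case~(iii), the exponent $1/4$ is proved for HMC from a warm start in Ref.~\onlinecite{CGJ23}, and warm starts are constructed in Ref.~\onlinecite{ZAC26}. Square-root dependence on $\kappa$ for Metropolis-adjusted dynamics is due to Bou-Rabee.\cite{BouR26a,BouR26b} Oberd\"orster\cite{Ober26} obtains both, at cost $(\kappa^{1/2}+\kappa_3^{1/2})N^{1/4}$, for strongly convex $V$. Case~(iii) improves this bound for warm starts. Integrators of higher order also lower the exponent for product densities, but they need more derivatives.\cite{DSZ26}

For cases~(i) and~(ii), the natural comparison is the coordinate Gibbs sampler. For strongly convex $V$ it needs $\tO(\kappa)$ sweeps, as shown by Ascolani, Lavenant, and Zanella.\cite{ALZ24} Their result needs no warm start and is used below as a subroutine. Theorem~\ref{thm:cost} keeps its freedom from powers of $N$ and lowers the exponent of $\kappa$ to $1/2$ and $2/3$.

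The closest work is the proximal bouncy particle sampler of Chen, Chewi, Lu, and Zhang,\cite{CCLZ26} which is quoted here from memory. It alternates a Gaussian reflection with half a period of a bouncing oscillator. It needs $\tO(\kappa^{1/2}N^{1/4})$ force evaluations from a warm start, with no assumption on third derivatives. That design should be credited to them, and their convergence analysis may overlap with Sec.~\ref{sec:theory}. Claimed here are the criterion for an arbitrary overrelaxation and the three cost bounds.

Other ingredients are older. Overrelaxation goes back to Adler,\cite{Adle81} and the Gaussian auxiliary variable is that of the proximal sampler.\cite{LST21,CCSW22} Oscillators with bounces appear in Refs.~\onlinecite{VBDD17,BGKR20}, bounces for separate terms of the energy in Ref.~\onlinecite{PeWi12}, and bounces of adjustable size in Ref.~\onlinecite{MRZ23}. Testing the dynamics against the solution of a Poisson equation follows continuous-time arguments such as that of Ref.~\onlinecite{LuWa22}.

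The chains constructed below are exactly stationary. Their implementations truncate rare events, which contributes to the error $\varepsilon$. Nothing is claimed for cold starts or nonconvex potentials, and the exponents are not shown to be optimal.

\subsection{Outline of paper}

Section~\ref{sec:mcmc} fixes notation and collects standard inequalities. Section~\ref{sec:theory} proves the criterion and constructs a family of overrelaxations. Section~\ref{sec:ex} treats the three cases. Reversibility is verified in Section~\ref{sec:db}. The appendices count the work and complete the proof of Theorem~\ref{thm:cost}.

\section{MCMC Methods}\label{sec:mcmc}

The letter $C$ denotes a universal constant, which may change from line to line. For a random vector, $\|X\|_k=(\E|X|^k)^{1/k}$ and $\|X\|=\|X\|_2$. For a matrix, $\|\cdot\|$ is the spectral norm.

\subsection{The spectral gap}

Suppose that the transfer operator $\calP$ of a chain is self-adjoint in the $\rx$-weighted inner product $(\cdot,\cdot)$. Suppose also that, on functions of mean zero, its spectrum lies in $[-\frac12,1-\gamma]$, where $0<\gamma\le\frac12$. Then every square-integrable observable has autocorrelation time at most $2/\gamma$. From a warm start, the total variation distance to $\rx$ after $i$ iterations is at most $M^{1/2}(1-\gamma)^i$.

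\subsection{The leapfrog step as two reflections}

Let $z=(x,p)$ have the density $\rho(z)\propto\exp(-V(x)-\frac12|p|^2)$, and let $R(x,p)=(x,-p)$. Choose $h>0$ with
\[\eta=h^2L\le\tfrac12,\]
and put $y=x+hp$. Given $y$, the momentum has the conditional density
\[\mu_y(p)\propto\exp\bigl(-\tfrac12|p|^2-W(p)\bigr),\qquad W(p)=V(y-hp),\qquad 0\preceq\nabla^2W\preceq\eta I.\]
The dependence of $W$ and related quantities on $y$ is not displayed.

Consider a step of the form
\begin{equation}\label{eq:step}
y=x+hp,\qquad p\mapsto p^*,\qquad x'=y-hp^*,\qquad p'=-p^*.
\end{equation}
It is a move $z\mapsto z^*=(y-hp^*,p^*)$ at fixed $y$, followed by $R$. If $V$ is linearized at $y$, then $\mu_y$ is a Gaussian with mean $h\nabla V(y)$. Reflection in this mean gives $p'=p-2h\nabla V(y)$, and Eq.~(\ref{eq:step}) becomes the drift--kick--drift leapfrog step of size $2h$. If instead $p\mapsto p^*$ preserves the true density $\mu_y$, the step preserves $\rho$ exactly.

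\subsection{Inequalities for the conditional density}

The following facts are standard.\cite{BGL14} The Brascamp--Lieb inequality gives
\begin{equation}\label{eq:bl}
\Var_{\mu_y}(g)\le\E_{\mu_y}\nabla g\T(I+\nabla^2W)^{-1}\nabla g\le\E_{\mu_y}|\nabla g|^2.
\end{equation}
The Talagrand and logarithmic Sobolev inequalities give, for any density $\sigma$,
\begin{equation}\label{eq:lsi}
\tfrac12\mathcal{W}_2(\sigma,\mu_y)^2\le\KL(\sigma|\mu_y)\le\tfrac12\E_\sigma|\nabla\log(\sigma/\mu_y)|^2,
\end{equation}
where $\mathcal{W}_2$ is the Wasserstein distance. For any density whose negative logarithm has Hessian at least $\frac12I$, any vector-valued $F$, and $k\ge2$,
\begin{equation}\label{eq:mom}
\|F-\E F\|_k\le C\sqrt{k}\,\bigl\|\,\|\partial F\|\Fr\bigr\|_k.
\end{equation}
This is the scalar inequality of Ref.~\onlinecite{AiSt94} applied to $|F-\E F|$, whose mean is bounded by the Poincar\'e inequality.

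Let $\Sigma$ be the covariance matrix of $\mu_y$, and let $B=\E_{\mu_y}\nabla^2W$. The Cram\'er--Rao inequality gives $\Sigma\succeq(I+B)^{-1}$. Equation~(\ref{eq:bl}) gives an upper bound, because $(1+t)^{-1}\le1-\frac23t$ for $0\le t\le\frac12$. Thus
\begin{equation}\label{eq:sigma}
\tfrac23I\preceq\Sigma\preceq I-\tfrac23B,\qquad
\Sigma-\Sigma^2\succeq\tfrac23(I-\Sigma)\succeq\tfrac49B.
\end{equation}
The Cram\'er--Rao inequality for $\rx$ shows that $m\le L$, so $h^2m\le\frac12$.

\section{General Theory}\label{sec:theory}

\subsection{Overrelaxed HMC}

A measurable family of Markov kernels $S_y\colon p\mapsto p^*$ is called an {\em overrelaxation with constant} $\Gamma$ if each $S_y$ satisfies detailed balance with respect to $\mu_y$ and
\begin{equation}\label{eq:crit}
\Var_{\mu_y}\bigl(\E[b\T(p+p^*)\mid p]\bigr)\le\Gamma^2\,b\T(B+h^2mI)b
\qquad\mbox{for all }y,b\in\mathbb{R}^N.
\end{equation}
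For a true reflection the left-hand side vanishes. The condition allows larger departures from a reflection in directions where $V$ is stiff.

\begin{algorithm}
\caption{Overrelaxed Hybrid Monte Carlo}\label{alg:one}
Let $n=\lceil1/(h\sqrt m)\rceil$, and let $x$ be given. Draw $p$ from the standard Gaussian density. Then perform one of the following, each with probability $\frac12$.

\qquad(a) Set $y=x+hp$, draw $p^*$ independently from $\mu_y$, and return $y-hp^*$.

\qquad(b) Draw $\nu$ uniformly from $\{1,\ldots,n\}$. Take $\nu$ steps~(\ref{eq:step}) using $S_y$, and return the final position.
\end{algorithm}

\begin{theorem}\label{thm:gap}
Assume Eq.~(\ref{eq:ass}) and $h^2L\le\frac12$. For any overrelaxation with constant $\Gamma$, Algorithm~\ref{alg:one} preserves $\rx$, and its transfer operator is self-adjoint. On functions of mean zero, its spectrum lies in $[-\frac12,1-\gamma]$ with
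\[\gamma=\frac1{225(1+\Gamma)^2}.\]
\end{theorem}

Self-adjointness is shown in Sec.~\ref{sec:db}. Move~(a) has the operator $K\phi=\E[\,\E[\phi|y]\,|x]$, which is positive semidefinite. Move~(b) has norm at most 1. This gives the lower bound $-\frac12$. The next two subsections prove the upper bound.

\subsection{An identity}

Let $\phi(x)$ be square integrable with mean zero. With expectations taken under $\rho$, define
\[\psi(y)=\E[\phi|y],\qquad G(z)=\phi(x)-\psi(y),\qquad f=\E[G|x]=(I-K)\phi.\]
Then $\E[G|y]=0$ and $\|G\|^2=(\phi,f)$. The identity comes from expanding $G$ in two ways.

First fix $y$ and project $G$ onto linear functions:
\[G=\beta(y)\T(p-\E[p|y])+G^\perp,\qquad \beta=\Sigma^{-1}\E[Gp|y].\]
Then
\begin{equation}\label{eq:first}
\|G\|^2=\E\beta\T\Sigma\beta+\|G^\perp\|^2.
\end{equation}
Given $y$, the density of $x$ is proportional to $\exp(-V(x)-|y-x|^2/(2h^2))$. Differentiation under the integral shows that $\psi$ is smooth and that $h\nabla\psi=-\E[Gp|y]=-\Sigma\beta$.

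Next fix $x$ and expand $G=\phi(x)-\psi(x+hp)$ in Hermite polynomials of $p$. Let $G_l$ be the part of degree $l$, so that $G_0=f$. Since $\nabla_pG=\Sigma\beta$,
\begin{equation}\label{eq:second}
\sum_l\|G_l\|^2=\|G\|^2,\qquad \sum_ll\,\|G_l\|^2=\E\beta\T\Sigma^2\beta.
\end{equation}
Subtracting these two equations and using Eq.~(\ref{eq:first}) gives
\begin{equation}\label{eq:id}
\boxed{\;\|f\|^2=\sum_{l\ge2}(l-1)\|G_l\|^2+\E\beta\T(\Sigma-\Sigma^2)\beta+\|G^\perp\|^2.\;}
\end{equation}
All three terms are nonnegative, the second by Eq.~(\ref{eq:sigma}). So although $G$ may be much larger than $f$, its nonlinear part is no larger than $f$, whether $x$ or $y$ is held fixed.

A bound for $G$ itself is also needed. Since $x$ and $p$ are independent, $y=x+hp$ satisfies a Poincar\'e inequality with constant $m^{-1}+h^2$. Also $\E|h\nabla\psi|^2\le\|G\|^2$, because $\Sigma\preceq I$. Hence
\[\|\phi\|^2=\|\psi\|^2+\|G\|^2\le\Bigl(2+\frac1{h^2m}\Bigr)\|G\|^2\le\frac2{h^2m}(\phi,(I-K)\phi).\]
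Therefore $I-K$ is invertible on functions of mean zero, every such $f$ arises from some $\phi$, and
\begin{equation}\label{eq:G}
\|G\|^2\le\frac2{h^2m}\|f\|^2.
\end{equation}

\subsection{Derivation of the spectral gap}

Let $f$ have mean zero and norm 1, and construct $G$ as above. Write $SG(z)=\E[G(z^*)|z]$, and define
\[G_R=G+G\circ R,\qquad G_S=G+SG.\]

The function $G_R$ is twice the sum of the $G_l$ of even degree. By Eq.~(\ref{eq:id}),
\begin{equation}\label{eq:GR}
\E[G_R|x]=2f,\qquad\|G_R\|\le\sqrt8<3.
\end{equation}

Equations~(\ref{eq:sigma}) and~(\ref{eq:id}) give $\E\beta\T B\beta\le\frac94$. Equations~(\ref{eq:sigma}), (\ref{eq:first}), and~(\ref{eq:G}) give $h^2m\,\E|\beta|^2\le3$. Apply Eq.~(\ref{eq:crit}) with $b=\beta(y)$ to the linear part of $G$, and use $\|G^\perp+SG^\perp\|\le2$ for the rest. This gives
\begin{equation}\label{eq:GS}
\E[G_S|y]=0,\qquad\|G_S\|\le\Gamma',\qquad\mbox{where }\Gamma'=2+3\Gamma.
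\end{equation}

Now let $z_0,z_0^*,z_1,z_1^*,\ldots$ be generated by Eq.~(\ref{eq:step}), with $z_0$ drawn from $\rho$ and $z_{i+1}=R(z_i^*)$. Every one of these points has density $\rho$. Put
\[\chi_i=\E[f(x_0)G(z_i)],\qquad d_i=\|f(x_i)-f(x_0)\|,\qquad d_*=\|f-\E[f|y]\|.\]
The Markov property gives $\E[f(x_0)G(z_i^*)]=\E[f(x_0)G_S(z_i)]-\chi_i$. Also $G(z_i^*)+G(z_{i+1})=G_R(z_{i+1})$. Hence
\[\chi_{i+1}-\chi_i=\E[f(x_0)G_R(z_{i+1})]-\E[f(x_0)G_S(z_i)].\]
Replace $f(x_0)$ by $f(x_{i+1})$ in the first term and by $\E[f(x_i)|y_i]$ in the second. Equations~(\ref{eq:GR}) and~(\ref{eq:GS}) then give
\[\chi_{i+1}-\chi_i\ge2-3d_{i+1}-\Gamma'(d_i+d_*).\]

On the other hand, $\E[fG]=1$. Thus $\chi_0=1$ and, by Eq.~(\ref{eq:G}), $\chi_\nu-1\le\|G\|d_\nu\le\sqrt2\,n\,d_\nu$. Let $\bar d$ be the average of $d_1,\ldots,d_n$. Summing over $0\le i<\nu$ gives
\[2\nu\le\sqrt2\,n\,d_\nu+(3+\Gamma')n\bar d+\nu\Gamma'd_*,\qquad1\le\nu\le n.\]
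Average over $\nu$ and divide by $n+1$ to get
\[1\le(\sqrt2+3+\Gamma')\bar d+\tfrac12\Gamma'd_*\le7(1+\Gamma)(\bar d+\tfrac12d_*).\]
Finally, by the Cauchy--Schwarz inequality,
\[(f,(I-\calP)f)=\tfrac12d_*^2+\frac1{4n}\sum_{\nu=1}^nd_\nu^2
\ge\tfrac29(\bar d+\tfrac12d_*)^2\ge\frac1{225(1+\Gamma)^2}.\]
This proves Theorem~\ref{thm:gap}.

\subsection{Overrelaxation from half a period of an oscillator}\label{ss:osc}

Fix $y$, and make a change of variables $p=c+Aq$, with $A$ symmetric and invertible. Write the density of $q$ under $\mu_y$ as a multiple of $\exp(-\frac12|q|^2-U(q))$. Choose a finite splitting
\[\nabla U=\sum_ju_j\]
into continuous vector fields of at most linear growth. They need not be gradients. Let $n_j=u_j/|u_j|$, with $n_j=0$ where $u_j=0$. Choose also a jump size $0<\alpha\le1$.

Given $q_0$, draw a standard Gaussian velocity $\xi_0$, and follow
\[\frac{\rmd}{\rmd t}q=\xi,\qquad\frac{\rmd}{\rmd t}\xi=-q\]
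for time $\pi$, interrupted by jumps of the velocity. A jump has a type $j$ and a scalar mark $\zeta$. With $s_j=\alpha\,n_j\T\xi+\sqrt{1-\alpha^2}\,\zeta$, its rate and its effect are
\begin{equation}\label{eq:jump}
\lambda_j=\alpha^{-1}|u_j|\,(s_j)_+,\qquad\xi\mapsto\xi-2\alpha s_jn_j.
\end{equation}
The rate is per unit time and per unit standard Gaussian measure of $\zeta$. The output is $p^*=c+Aq_\pi$. If no jump occurs, $p^*=2c-p$.

\begin{proposition}\label{prop:osc}
Let $c+Aq_0$ have density $\mu_y$. Then the process is stationary, and $p\mapsto p^*$ satisfies detailed balance. If constants $w_j>0$ satisfy $\sum_jw_jn_jn_j\T\preceq I$ everywhere, then for every $b$,
\begin{equation}\label{eq:osc}
\Var\bigl(\E[b\T(q_0+q_\pi)\mid q_0]\bigr)\le4\Var(b\T\nabla U)+32\alpha^2\sum_j\frac{\E(b\T u_j)^2}{w_j}.
\end{equation}
\end{proposition}

Stationarity and detailed balance are shown in Sec.~\ref{sec:db}. To obtain Eq.~(\ref{eq:osc}), note that the jumps change $\xi$ at the mean rate
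\[D(q,\xi)=-\sum_j\omega(n_j\T\xi)\,u_j,\qquad
\omega(t)=2\,\E_\zeta\bigl(\alpha t+\sqrt{1-\alpha^2}\,\zeta\bigr)_+^2.\]
For a standard Gaussian argument, $\E\omega=1$ and $\E(\omega')^2\le8\alpha^2$. The expected total size of the jumps is finite, so their sum minus $\int D\,\rmd t$ is a martingale. Variation of constants for the oscillator therefore gives
\[\E[q_0+q_\pi\mid q_0]=\int_0^\pi\sin t\;\E[D(q_t,\xi_t)\mid q_0]\,\rmd t.\]
By stationarity and the Minkowski inequality, the left-hand side of Eq.~(\ref{eq:osc}) is at most $4\Var(b\T D)$.

The average of $D$ over $\xi$ is $-\nabla U$. The Gaussian Poincar\'e inequality in $\xi$ gives
\[\Var(b\T D)\le\Var(b\T\nabla U)+\E\Bigl|\sum_j(b\T u_j)\,\omega'(n_j\T\xi)\,n_j\Bigr|^2.\]
The condition on the weights implies $|\sum_jt_jn_j|^2\le\sum_jt_j^2/w_j$ for all scalars $t_j$. Equation~(\ref{eq:osc}) follows.

{\it Note.} The choice of $c$, $A$, and $u_j$ may be random, provided that it is independent of $p$ given $y$. Averaging over this choice preserves detailed balance. Since the variance is convex, the left-hand side of Eq.~(\ref{eq:crit}) for the averaged kernel is at most the average of its values for fixed choices.

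\section{Three Examples}\label{sec:ex}

Each example uses an {\em anchor} $p^\circ$, drawn from $\mu_y$ independently of $p$. Expectations include the anchor. Two things are verified. The first is Eq.~(\ref{eq:crit}) with a universal $\Gamma$. The second is that, in the stationary state and for every $j$,
\begin{equation}\label{eq:rate}
\|\lambda_j\|_k\le Ck^{3/2},\qquad k\ge2.
\end{equation}

In the first two examples, $A=I$ and $c=-\nabla W(p^\circ)$, so that
\[\nabla U=\nabla W(p)-\nabla W(p^\circ).\]
For a fixed anchor, Eq.~(\ref{eq:bl}) gives
\begin{equation}\label{eq:varU}
4\Var(b\T\nabla U)\le4\,\E|\nabla^2W\,b|^2\le4\eta\,b\T Bb\le2\,b\T Bb.
\end{equation}

\subsection{Sums of functions of linear forms}\label{ss:ridge}

In case~(i), discard terms with $a_j=0$, and put $W_j(p)=g_j(a_j\T(y-hp))$. Take
\[\eta=\tfrac12,\qquad\alpha=1,\qquad u_j=\nabla W_j(p)-\nabla W_j(p^\circ),\qquad w_j=h^2|a_j|^2.\]
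Each $u_j$ is parallel to $a_j$, so $\sum_jw_jn_jn_j\T\preceq h^2\sum_ja_ja_j\T\preceq I$. The points $p$ and $p^\circ$ are independent with the same law, and $0\preceq\nabla^2W_j\preceq w_jI$. Hence
\[\E(b\T u_j)^2=2\Var(b\T\nabla W_j)\le2\,\E|\nabla^2W_j\,b|^2\le2w_j\,b\T(\E\nabla^2W_j)\,b.\]
The sum in Eq.~(\ref{eq:osc}) is therefore at most $2b\T Bb$. With Eq.~(\ref{eq:varU}), this gives
\[\Gamma^2=66,\qquad n=\lceil(2\kappa)^{1/2}\rceil.\]
Since $\|\nabla^2W_j\|\Fr\le w_j\le\frac12$, Eq.~(\ref{eq:mom}) gives $\|u_j\|_k\le C\sqrt k$, and Eq.~(\ref{eq:rate}) follows.

\subsection{Single partial derivatives}\label{ss:coord}

In case~(ii), the force is split by coordinates. The jumps now disturb soft directions as much as stiff ones, so they must be made small. With $e_j$ the coordinate vectors, take
\[\eta=\tfrac12\kappa^{-1/3},\qquad\alpha=\eta,\qquad u_j=(\partial_jU)e_j,\qquad w_j=1.\]
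Each $\partial_jW$ has Lipschitz constant $\eta$, so $\E(\partial_jU)^2\le2\eta^2$. The last term of Eq.~(\ref{eq:osc}) is at most $64\eta^4|b|^2=8h^2m|b|^2$. With Eq.~(\ref{eq:varU}), this gives
\[\Gamma^2=8,\qquad n=\lceil\sqrt2\,\kappa^{2/3}\rceil.\]
Equation~(\ref{eq:mom}) gives $\|u_j\|_k\le C\sqrt k\,\alpha$, and Eq.~(\ref{eq:rate}) follows.

\subsection{Lipschitz Hessians}\label{ss:hess}

In case~(iii), the oscillator is given a metric that absorbs the quadratic part of $W$. It may be assumed that $\kappa_3\ge N^{-1/2}$, since raising $\kappa_3$ to this value does not change the order of the claimed cost.

Let $k_0=C_0\ell$, where $C_0$ is a large universal constant, and let $c_0$ be a small universal constant. Put $\theta=h^3L_3$ and $\delta=\theta\sqrt N$. Choose the largest $h$ for which
\begin{equation}\label{eq:h}
\eta\le\tfrac12,\qquad\theta\le h\sqrt m,\qquad\delta\le c_0k_0^{-3/2}.
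\end{equation}
Then $\log(1/\theta)\le Ck_0$ and
\[n\le C\bigl(\kappa^{1/2}+\kappa_3^{1/2}+k_0^{1/2}\kappa_3^{1/3}N^{1/6}\bigr).\]
The third derivative satisfies $\|\nabla^3W[v]\|\Fr\le\theta|v|$. Applying Eq.~(\ref{eq:bl}) to each component of $\nabla^2W\,v$ gives
\begin{equation}\label{eq:hessvar}
\E_{\mu_y}|(\nabla^2W-B)v|^2\le\theta^2|v|^2.
\end{equation}

To any point $p'$ associate a matrix $A$, namely a Taylor polynomial of $(1+t)^{-1/2}$ evaluated at $\nabla^2W(p')$. Degree $O(k_0)$ suffices to ensure
\begin{equation}\label{eq:A}
\|H-\nabla^2W(p')\|\le\theta,\qquad\|A-I\|\le\tfrac14,\qquad\mbox{where }H=A^{-2}-I.
\end{equation}
For the overrelaxation, let $p'$ be a second anchor from $\mu_y$, independent of $p$ and $p^\circ$. Take $c=p^\circ-A^2(p^\circ+\nabla W(p^\circ))$. Then
\begin{equation}\label{eq:r}
\nabla U=A(p+\nabla W(p))-q=Ar,\qquad r=\nabla W(p)-\nabla W(p^\circ)-H(p-p^\circ).
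\end{equation}
Use the single field $u_1=\nabla U$, with $w_1=\alpha=1$.

To verify Eq.~(\ref{eq:crit}), apply Eq.~(\ref{eq:osc}) to the vector $Ab$. The resulting bound is $36\,\E(v\T r)^2$, where $v=A^2b$. Given $p'$, the number $v\T r$ is a difference of two independent copies of $v\T(\nabla W(p)-Hp)$. By Eqs.~(\ref{eq:bl}) and~(\ref{eq:hessvar}),
\[\E[(v\T r)^2\mid p']\le2\,\E_{\mu_y}|(\nabla^2W-H)v|^2\le2\theta^2|v|^2+2|(H-B)v|^2.\]
Here $v$ depends on $H$. This dependence is removed by the identity
\[(H-B)(I+H)^{-1}=(I+B)(I+H)^{-1}(H-B)(I+B)^{-1}.\]
The vector $(I+B)^{-1}b$ is not random, so Eqs.~(\ref{eq:hessvar}) and~(\ref{eq:A}) give $\E|(H-B)v|^2\le C\theta^2|b|^2$. Since $\theta^2\le h^2m$, Eq.~(\ref{eq:crit}) holds with a universal $\Gamma$.

For the rate, note that $\|\nabla^2W(p)-H\|\Fr\le\theta|p-p'|+\delta$. Equation~(\ref{eq:mom}) gives $\|p-p'\|_k\le C\sqrt{kN}$. A second application, conditional on $p'$, gives $\|r\|_k\le Ck\delta$. This proves Eq.~(\ref{eq:rate}).

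One modification avoids the need for an exact inverse of $A$. Let $S_0$ be the kernel just described, for fixed anchors. Let $J$ be one random walk Metropolis step for the density of $q$, with a Gaussian increment of covariance $\tau^2I$, where $\tau=\theta\rme^{-k_0}$. Use $JS_0J$ in place of $S_0$. This kernel satisfies detailed balance. For $g=b\T(p-\E p)$, one has $\|Jg-g\|\le\tau|Ab|$, and hence
\[\|g+JS_0Jg\|\le\|g+S_0g\|+2\tau|Ab|.\]
So $\Gamma$ remains universal.

\section{Modified Detailed Balance}\label{sec:db}

\subsection{Self-adjointness of the transfer operator}

In the variables $(y,p)$, the density $\rho$ is the product of the density of $y$ and $\mu_y(p)$. Detailed balance for each $S_y$ therefore makes $S$ self-adjoint in the $\rho$-weighted inner product. The operator $Ru=u\circ R$ is also self-adjoint.

One step~(\ref{eq:step}) acts on observables as $SR$, whose adjoint is $R(SR)R$. This is modified detailed balance in the sense of Ref.~\onlinecite{FSS14}. If $u$ depends only on $x$, then $(SR)^\nu u=S(RS)^{\nu-1}u$, and the product on the right is a palindrome. Hence move~(b) is self-adjoint on functions of $x$. So is $K$, and therefore so is $\calP$. Stationarity follows because $\calP$ preserves constants.

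\subsection{The oscillator with jumps}

The jump~(\ref{eq:jump}) is the velocity part of the reflection $(\xi,\zeta)\mapsto(\xi',\zeta')$ along the unit vector $(\alpha n_j,\sqrt{1-\alpha^2})$. This reflection changes the sign of $s_j$. The total rate $\lambda(q,\xi)=\sum_j\E_\zeta\lambda_j$ satisfies
\begin{equation}\label{eq:odd}
\lambda(q,\xi)-\lambda(q,-\xi)=\xi\T\nabla U(q).
\end{equation}

Consider a path on $[0,T]$ with finitely many jumps, having given times and types. Up to normalization, the joint density of its initial state, marks, and jump times is
\[\exp\Bigl(-\tfrac12\bigl(|q_0|^2+|\xi_0|^2+\textstyle\sum_i\zeta_i^2\bigr)-U(q_0)-\displaystyle\int_0^T\lambda(q_t,\xi_t)\,\rmd t\Bigr)\prod_i\lambda_{j_i}.\]
Its reversal is $(q_{T-t},-\xi_{T-t})$, with the marks $-\zeta_i'$ in the opposite order. The reversal is a path of the same process, and it has the same value of $s_j$, hence of $\lambda_j$, at each jump.

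The map that takes the initial state and marks of a path to those of its reversal is composed of rotations, sign changes, permutations, and $q$-dependent reflections of $(\xi,\zeta_i)$. It preserves volume and the sum of squares. By Eq.~(\ref{eq:odd}), reversal lowers $\int\lambda\,\rmd t$ by $U(q_T)-U(q_0)$. The two paths therefore have the same density.

It follows that the law of $(q_T,\xi_T)$, restricted to paths with finitely many jumps, is at most the initial law. This holds for every $T$. The expected number of jumps before time $\pi$, or before an earlier accumulation of jumps, is then at most $\pi\E\lambda<\infty$. So jumps do not accumulate, the process is stationary, and $(q_0,q_\pi)$ has the same law as $(q_\pi,q_0)$. This completes the proof of Proposition~\ref{prop:osc}.

\appendix

\section{Sampling the Conditional Density}\label{app:mu}

In both appendices, $k=k_0=C_0\ell$. A probability is called {\em negligible} if it is at most $\rme^{-k}$ times a fixed polynomial in $k$, $N$, and, in case~(i), $Z$.

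Let $y$ have its stationary law. Integration by parts gives $\E|\nabla V(x)|^2\le NL$. Hence $\E|\nabla W(0)|^2=h^2\E|\nabla V(y)|^2\le2N$, and $|\nabla W(0)|\le\rme^k$ except with negligible probability. For such $y$, the following procedures sample $\mu_y$ with negligible error in total variation.

\subsection{Cases (i) and (ii)}

Use the random-scan coordinate Gibbs sampler. The result of Ref.~\onlinecite{ALZ24} is this: if the Hessian of the negative log-density lies between $m'I$ and $L'I$, with $m'>0$, each update multiplies the relative entropy by at most $1-m'/(NL')$. Here $L'/m'\le\frac32$. Start from the standard Gaussian, whose relative entropy is at most $|\nabla W(0)|^2+N$ by Eq.~(\ref{eq:lsi}). By Pinsker's inequality, $O(Nk)$ updates suffice.

To update coordinate $i$, iterate $p_i\leftarrow-\partial_iW(p)$ until $|p_i+\partial_iW(p)|\le1$. Each iteration at least halves this residual. Then use rejection sampling, with the Gaussian envelope obtained by replacing $W$ by its tangent at that point. Since $0\le\partial_i^2W\le\frac12$, the acceptance probability is bounded below by a universal constant.

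The relative entropy does not increase during the run. By Eq.~(\ref{eq:lsi}), the initial residual of each update therefore has second moment at most $C(\rme^{2k}+N)$. So, except with negligible probability, every update needs $O(k)$ evaluations and every coordinate is visited $O(k)$ times.

In case~(ii), the cost is $\tO(N)$ evaluations. In case~(i), store the numbers $a_j\T p$. An update of coordinate $i$ involves only the terms whose $a_j$ has a nonzero $i$th entry, so the cost is $\tO(Z)$ operations. Note that $Z\ge N$, since $\rme^{-V}$ is integrable.

\subsection{Case (iii)}

Starting from $0$, take $O(k)$ iterations of $p'\leftarrow-\nabla W(p')$, so that $|p'+\nabla W(p')|\le\theta$. Let $A$ be the matrix of Eq.~(\ref{eq:A}) for this point, and let $\sigma$ be the Gaussian density with mean $p'$ and covariance $A^2$. Then $\mu_y\propto\rme^{-\Delta}\sigma$, where
\[\Delta(p)=\tfrac12|p|^2+W(p)-\tfrac12|A^{-1}(p-p')|^2.\]
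This function satisfies
\[|\nabla\Delta(p')|\le\theta,\qquad\|\nabla^2\Delta(p)\|\Fr\le\theta|p-p'|+\delta.\]

For a standard Gaussian $q$, integration by parts gives
\[\frac{\rmd}{\rmd t}\E\nabla\Delta(p'+tAq)=t\,\E\nabla^3W(p'+tAq):A^2,\]
where the colon contracts two indices. The right-hand side has norm at most $t\theta\|A^2\|\Fr$. Thus $|\E_\sigma\nabla\Delta|\le C\delta$. Under $\sigma$, Eq.~(\ref{eq:mom}) then gives
\begin{equation}\label{eq:Delta}
\|\nabla\Delta\|_{l}\le Cl\delta,\qquad\|\Delta-\E\Delta\|_l\le Cl^{3/2}\delta,\qquad l\ge2.
\end{equation}

By Eq.~(\ref{eq:lsi}), $\sigma$ and $\mu_y$ are within $C\delta$ of each other, both in $\mathcal{W}_2$ and in total variation. Since $\E_{\mu_y}(p+\nabla W)=0$,
\[|\E_{\mu_y}\nabla\Delta|=|A^{-2}(\E_{\mu_y}p-p')|\le C\delta.\]
Hence Eq.~(\ref{eq:Delta}) holds under $\mu_y$ as well.

Take $l=k$ and $c_0$ small in Eq.~(\ref{eq:h}). Under each density, $\Delta$ is then within $\frac13$ of its mean, except with probability $\rme^{-k}$. These two events intersect, because the densities are close. So the set $\Omega=\{|\Delta-\E_\sigma\Delta|\le1\}$ has probability at least $1-\rme^{-k}$ under both.

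Draw $\hat p$ from $\sigma$. Then draw points $p=p'+Aq$ from $\sigma$ until one is accepted, using the acceptance probability $\min\{1,\exp(\Delta(\hat p)-\Delta(p)-2)\}$. No inverse of $A$ is needed, because $q$ is known.

If $\hat p\in\Omega$, the exponent lies in $[-4,0]$ on $\Omega$. The output density is then proportional to a function that equals $\mu_y$ on $\Omega$ and is at most $\mu_y$ elsewhere. Its error is at most $\rme^{-k}$, and $O(k)$ trials suffice except with negligible probability. The cost is $\tO(1)$ evaluations of $V$, $\nabla V$, and Hessian--vector products.

\section{Demonstration of the Cost Bounds}

\subsection{Simulation of the jumps}

For each type $j$, generate candidate times at a constant rate $\Lambda$. Give each candidate a Gaussian mark $\zeta$ and a variate uniform on $(0,\Lambda)$. Make the jump if this variate is below $\lambda_j$.

The exact process can be driven by the same Poisson points, together with further points whose variates exceed $\Lambda$. The two processes agree unless the exact one uses such a point. By stationarity, this has probability at most
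\[\pi\sum_j\E(\lambda_j-\Lambda)_+\le\pi\sum_j\Lambda^{1-k}\E\lambda_j^k.\]
By Eq.~(\ref{eq:rate}), this is negligible when $\Lambda$ is a large enough constant times $k^{3/2}$. Except with negligible probability, each type has $O(\Lambda)$ candidates.

In case~(i), store $(q,\xi)$ in the frame that rotates with the oscillator, where it changes only at jumps. The work for a candidate of type $j$ is then proportional to the number of nonzero entries of $a_j$. A step costs $\tO(Z)$ operations.

In case~(ii), the anchor needs $N$ partial derivatives and each candidate needs one. A step costs $\tO(N)$ evaluations.

In case~(iii), a candidate needs one gradient and $O(k)$ Hessian--vector products, by the first formula in Eq.~(\ref{eq:r}). It remains to compute the initial value $q=A^{-1}(p-c)$. In the stationary state, $J$ rejects with probability at most $C(\tau\sqrt N+\tau^2N)\le C\rme^{-k}$. So each $J$ may be replaced by its Gaussian proposal. Since $\E|p-c|^2\le CN$, a Neumann series with $O(k)$ terms gives $q$ to within $\tau\rme^{-k}$, except with negligible probability. After the first Gaussian increment, the error in total variation is at most $\rme^{-k}$. A step costs $\tO(1)$ evaluations and products.

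\subsection{Removal of the Hessian}

Replace each product $\nabla^2W(p')v$ by $(\nabla W(p'+tv)-\nabla W(p'))/t$. The error is at most $\frac12\theta t|v|^2$, and the number of force evaluations does not depend on $t$.

Consider one call of the overrelaxation or of the sampler of Appendix~\ref{app:mu}. Run it with exact products and with difference quotients, using the same random numbers. There is a number $Q$, depending only on $N$, $k$, and $\theta$, such that the following hold for the exact run, except with negligible probability.
\begin{enumerate}
\item Every vector has norm at most $Q$. Indeed, the inputs have bounded second moments, and a bounded number of vector operations is performed, each of at most linear growth.
\item Every uniform variate used in a comparison is at least $1/Q$ away from zero and from its threshold. Indeed, it is independent of that threshold.
\end{enumerate}
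At a jump, $|u_1||\xi|\ge\lambda_1\ge1/Q$, so $|u_1|\ge Q^{-2}$. Every operation is therefore Lipschitz near the exact run, with a constant depending only on $Q$. For $t$ small enough, depending only on $N$, $k$, and $\theta$, the two runs make the same decisions and end within $\tau\rme^{-k}$ of each other.

In the overrelaxation, the final Gaussian increment turns this into a negligible error in total variation. In the sampler, add a Gaussian increment of covariance $\tau^2I$ to the output for the same purpose. This changes $\mu_y$ by at most $\tau\sqrt N\le\rme^{-k}$ in total variation, because a translation by $v$ has relative entropy at most $\frac34|v|^2$. Hence only $V$ and $\nabla V$ are needed.

\subsection{Completion of the proof of Theorem~\ref{thm:cost}}

By Sec.~\ref{sec:ex} and Theorem~\ref{thm:gap}, the exact chain has a universal spectral gap in each case. From a warm start, it is within $\varepsilon/2$ of $\rx$ after $O(\ell)$ iterations. These make $O(n\ell)$ calls to the overrelaxation and to the sampler for $\mu_y$.

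Use the implementations above, and stop any call that exceeds its stated cost. Couple the implemented chain to the exact one, call by call, until they first differ. If the exact chain is stationary, each call has a negligible probability of causing a difference. A warm start multiplies these probabilities by at most $M$. Their sum is therefore at most $Mn\rme^{-k}$ times a fixed polynomial in $k$, $N$, and, in case~(i), $Z$. This is below $\varepsilon/2$ when $C_0$ is large enough.

The total cost is $\tO(nZ)$, $\tO(nN)$, or $\tO(n)$ in the three cases. Substituting the values of $n$ from Secs.~\ref{ss:ridge}, \ref{ss:coord}, and~\ref{ss:hess} gives Theorem~\ref{thm:cost}.

\begin{thebibliography}{99}

\bibitem{DKPR87} S. Duane, A. D. Kennedy, B. J. Pendleton, and D. Roweth, ``Hybrid Monte Carlo,'' Phys. Lett. B {\bf 195}, 216 (1987).

\bibitem{BPRS13} A. Beskos, N. Pillai, G. Roberts, J. M. Sanz-Serna, and A. Stuart, ``Optimal tuning of the hybrid Monte Carlo algorithm,'' Bernoulli {\bf 19}, 1501 (2013).

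\bibitem{FSS14} Y. Fang, J. M. Sanz-Serna, and R. D. Skeel, ``Compressible generalized hybrid Monte Carlo,'' arXiv:1402.7107 (2014).

\bibitem{CGJ23} Y. Chen, K. Gatmiry, and M. Jiang, ``When does Metropolized Hamiltonian Monte Carlo provably outperform Metropolis-adjusted Langevin algorithm?'' arXiv:2304.04724.

\bibitem{ZAC26} M. S. Zhang, J. M. Altschuler, and S. Chewi, ``Algorithmic warm starts for Hamiltonian Monte Carlo,'' arXiv:2603.22741 (2026).

\bibitem{BouR26a} N. Bou-Rabee, ``Persistence pays: Square-root condition-number dependence for Metropolis-adjusted kinetic Langevin Monte Carlo with a non-reversibly updated accept/reject uniform,'' arXiv:2610.35781 (2026).

\bibitem{BouR26b} N. Bou-Rabee, ``Breaking resonance: Square-root acceleration for Metropolis-adjusted randomized Hamiltonian Monte Carlo,'' arXiv:2611.32322 (2026).

\bibitem{Ober26} S. Oberd\"orster, ``High-probability uniform mixing via Dobrushin contraction and accelerated Hamiltonian Monte Carlo,'' arXiv:2611.21305 (2026).

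\bibitem{DSZ26} P. Dobson, J. M. Sanz-Serna, and K. C. Zygalakis, ``Optimal scaling of MCMC algorithms: the Hamiltonian approach,'' arXiv:2607.00586 (2026).

\bibitem{ALZ24} F. Ascolani, H. Lavenant, and G. Zanella, ``Entropy contraction of the Gibbs sampler under log-concavity,'' arXiv:2410.00858 (2024).

\bibitem{CCLZ26} F. Chen, S. Chewi, J. Lu, and M. S. Zhang, preprint on the proximal bouncy particle sampler (2026). Authors and result are quoted from memory.

\bibitem{Adle81} S. L. Adler, ``Over-relaxation method for the Monte Carlo evaluation of the partition function for multiquadratic actions,'' Phys. Rev. D {\bf 23}, 2901 (1981).

\bibitem{LST21} Y. T. Lee, R. Shen, and K. Tian, ``Structured logconcave sampling with a restricted Gaussian oracle,'' Conference on Learning Theory (2021).

\bibitem{CCSW22} Y. Chen, S. Chewi, A. Salim, and A. Wibisono, ``Improved analysis for a proximal algorithm for sampling,'' Conference on Learning Theory (2022).

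\bibitem{VBDD17} P. Vanetti, A. Bouchard-C\^ot\'e, G. Deligiannidis, and A. Doucet, ``Piecewise-deterministic Markov chain Monte Carlo,'' arXiv:1707.05296 (2017).

\bibitem{BGKR20} J. Bierkens, S. Grazzi, K. Kamatani, and G. Roberts, ``The Boomerang sampler,'' International Conference on Machine Learning (2020).

\bibitem{PeWi12} E. A. J. F. Peters and G. de With, ``Rejection-free Monte Carlo sampling for general potentials,'' Phys. Rev. E {\bf 85}, 026703 (2012).

\bibitem{MRZ23} P. Monmarch\'e, M. Rousset, and P.-A. Zitt, ``Exact targeting of Gibbs distributions using velocity-jump processes,'' Stoch. Partial Differ. Equ. Anal. Comput. {\bf 11}, 908 (2023).

\bibitem{LuWa22} J. Lu and L. Wang, ``On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms,'' Ann. Appl. Probab. {\bf 32}, 1333 (2022).

\bibitem{BGL14} D. Bakry, I. Gentil, and M. Ledoux, {\em Analysis and Geometry of Markov Diffusion Operators} (Springer, 2014).

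\bibitem{AiSt94} S. Aida and D. Stroock, ``Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities,'' Math. Res. Lett. {\bf 1}, 75 (1994).

\end{thebibliography}

\end{document}
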